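\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\ve{{\varepsilon}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{Iterative solution of linear equations with closed operators:
a proof from the Pythagorean theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnote{Math subject classification: 47A52 \quad 47A50 \quad 65J20}
\footnote{key words: iterated Tikhonov method, closed operators,
orthogonal projection.}
Ramm's convergence theorem for the iterative solution of a solvable
linear equation with a closed, densely defined operator in a Hilbert
space is given a short proof. One orthogonal decomposition both defines
the iterates and bounds their error.
\end{abstract}

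\section{Introduction}\label{S:1}

Let $A$ be a linear operator in a real or complex Hilbert space $H$.
The main result of Ramm's paper \cite{R} on the equation
\be\label{e1} Au=f \ee
can be summarized as follows.

\setcounter{theorem}{-1}
\begin{theorem}\label{T:0}
If $A$ is closed and densely defined and \eqref{e1} has a solution, then
its solution of minimal norm is the limit of an iterative process.
\end{theorem}

Our aim is to prove this result, in its precise form (Theorem \ref{T:1}
below), by the simplest means. Apart from the definition of the adjoint,
the proof uses only the projection theorem:

\begin{lemma}\label{L:1}
If $G$ is a closed subspace of a Hilbert space, then every vector is, in
exactly one way, the sum of a vector in $G$ and a vector in $G^\perp$.
In particular, $G^{\perp\perp}=G$.
\end{lemma}

From now on $A$ is closed and densely defined. It need not be bounded or
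injective, and its range $R(A)$ need not be closed. We keep the notation
of \cite{R}. Thus $N$ is the null space of $A$, and when \eqref{e1} is
solvable, $y$ is its minimal-norm solution: $Ay=f$, $y\perp N$. For a
constant $a>0$ put
\[ T_a:=A^\ast A+aI,\qquad Q_a:=AA^\ast+aI,\qquad B:=aT_a^{-1}, \]
where products have their natural domains. Let $S$ be the closure of
$T_a^{-1}A^\ast$. The existence of $B$ and $S$ is part of what we prove.
The process in question, known as the iterated Tikhonov method, is
\be\label{e2} u_{n+1}=Bu_n+Sf,\qquad n\geq1. \ee

\begin{theorem}\label{T:1}
Let $A$ be closed and densely defined, let \eqref{e1} be solvable, and
let $a>0$. Then for every $u_1\perp N$ the sequence \eqref{e2} converges
to $y$ in norm. Moreover, for all $n\geq1$ and $v\in D(A^\ast)$,
\be\label{e3}
 \|u_{n+1}-y\|^2\leq\|u_1-y-A^\ast v\|^2+\frac an\|v\|^2 .
\ee
\end{theorem}

\begin{theorem}\label{T:2}
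Let $A$ be closed and densely defined, and let $a>0$. Then $T_a$ is a
bijection of its domain onto $H$, and $\|B\|\leq1$. The operator
$T_a^{-1}A^\ast$ on $D(A^\ast)$ has a closure $S$ with $D(S)=H$ and
$\|S\|\leq\frac1{2\sqrt a}$.
\end{theorem}

\begin{theorem}\label{T:3}
Under the assumptions of Theorem \ref{T:2}, for each $g\in H$ the
functional $F(u)=\|Au-g\|^2+a\|u\|^2$ attains its minimum over $D(A)$ at
exactly one point, namely $Sg=A^\ast Q_a^{-1}g$.
\end{theorem}

The convergence statement, the bound on $S$ and Theorem \ref{T:3} are
those of \cite[Theorems 1--3]{R}. Earlier results for unbounded
operators are due to Lardy \cite{L} (the case $a=1$, $u_1=0$), to
Groetsch \cite{G} (uniquely solvable equations), and to Hanke and
Groetsch \cite{HG} (variable $a$, with rates).

The proof in \cite{R}, repeated in \cite[Section 7]{R2}, rests on the
selfadjointness of $A^\ast A$, the polar decomposition and the spectral
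theorem. One constructs $S$, checks that $y$ is a fixed point of
\eqref{e2}, and estimates a spectral integral for $\|B^n(u_1-y)\|$.
Dominated convergence shortens the last step but needs the same
machinery. The spectral theorem can be avoided in that step by either of
the two classical arguments for alternating projections. Von Neumann's
\cite{N2} uses the symmetry of $B$ to obtain a Cauchy sequence and then
identifies its limit. Kakutani's (see \cite{NS}) proves that
$B^n(I-B)\to0$ strongly and then identifies the closure of $R(I-B)$.

The proof below does not study the operator $B$ at all: its symmetry,
its spectrum and its fixed vectors play no role, and neither do Cauchy
sequences or weak limits. The inequality \eqref{e5}, which shows that
\eqref{e2} is well defined, is simply applied to the errors and summed.
This gives \eqref{e3}, and \eqref{e3} gives convergence.

Two ideas are borrowed. Decomposing $H\times H$ along the graph of $A$
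is von Neumann's way of inverting $A^\ast A+I$ \cite{N1}. The auxiliary
vectors $v_n$ in our proof are, up to sign and a shift, the multipliers
of the augmented Lagrangian method, which form a proximal point sequence
(Rockafellar \cite{Ro}). From that point of view \eqref{e3} is a
quadratic case of G\"uler's estimate \cite{Gu}. The closest earlier work
is that of Frick and Scherzer \cite{FS} and of Frick and Grasmair
\cite[Lemma 3.3]{FG}, who combine G\"uler's estimate with convex duality
to treat bounded operators with convex penalties. Our contribution is the
observation that, for any closed densely defined $A$, this estimate is
the Pythagorean theorem in von Neumann's decomposition, and that it
proves the whole of Theorem \ref{T:1}. We import no result from the
papers just mentioned.

Section \ref{S:2} contains the proofs of Theorems \ref{T:1}--\ref{T:3}.
Sections \ref{S:3}--\ref{S:5} are not needed for them. They derive from
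Theorem \ref{T:1} the results of \cite{R} on stopping the iteration for
noisy data, on selfadjoint $A$, and on the dynamical systems method (DSM)
with exact data.

\section{Proofs}\label{S:2}

Give $H\times H$ the Hilbert norm $\|[x,g]\|^2=\|x\|^2+a^{-1}\|g\|^2$.
The graph $G=\{[u,Au]:u\in D(A)\}$ is a closed subspace, and the
definition of $A^\ast$ says that
$G^\perp=\{[-A^\ast p,ap]:p\in D(A^\ast)\}$. By Lemma \ref{L:1}, any
$x,g\in H$ determine unique $u\in D(A)$ and $p\in D(A^\ast)$ with
\be\label{e4} [x,g]=[u,Au]+[-A^\ast p,ap]. \ee
Apply the Pythagorean theorem to \eqref{e4} and discard the terms
$a^{-1}\|Au\|^2$ and $\|A^\ast p\|^2$. This yields
\be\label{e5} \|u\|^2+a\|p\|^2\leq\|x\|^2+a^{-1}\|g\|^2 . \ee
If $g\perp D(A^\ast)$ and $x\perp R(A^\ast)$, then $[0,g]$ and $[x,0]$
lie in $G^{\perp\perp}=G$, so $g=0$ and $x\in N$. This gives the two
familiar facts
\be\label{e6}
 \overline{D(A^\ast)}=H,\qquad N^\perp\subset\overline{R(A^\ast)} .
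\ee

\begin{proof}[Proof of Theorem \ref{T:2}]
The vector $u$ in \eqref{e4} is a linear function of $[x,g]$, and this
function is bounded by \eqref{e5}. If $g\in D(A^\ast)$, then
$Au=g-ap\in D(A^\ast)$, and
\[ T_au=A^\ast g+a(u-A^\ast p)=A^\ast g+ax. \]
Taking $g=0$ shows that $T_a$ is onto. It is injective because
$(T_ah,h)\geq a\|h\|^2$ on its domain. Hence $u=Bx+T_a^{-1}A^\ast g$ for
$g$ in the dense set $D(A^\ast)$. Therefore the closure $S$ exists, it is
the bounded map $g\mapsto u$ obtained for $x=0$, and in \eqref{e4} we
always have
\be\label{e7} u=Bx+Sg. \ee
It remains to check the constants, which are not used for
Theorem \ref{T:1}. For $g=0$, \eqref{e5} gives $\|B\|\leq1$. For $x=0$
we have $u=A^\ast p$, so $(Au,p)=\|u\|^2$ and
$\|g\|^2=\|Au-ap\|^2+4a\|u\|^2\geq4a\|Sg\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:1}]
Put $w_n:=u_n-y$. By \eqref{e7}, the decomposition \eqref{e4} of
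$[u_n,f]$ has $u=u_{n+1}$. Subtracting $[y,Ay]=[y,f]$ from it, we get
\be\label{e8}
 [w_n,0]=[w_{n+1},Aw_{n+1}]+[-A^\ast p_n,ap_n],\qquad p_n\in D(A^\ast).
\ee
By \eqref{e5}, $\|w_{n+1}\|\leq\|w_n\|$.

Take any $v\in D(A^\ast)$, and set $v_1:=v$, $v_{n+1}:=v_n+p_n$. Since
$w_{n+1}=w_n+A^\ast p_n$, the vector $r:=w_n-A^\ast v_n$ does not depend
on $n$. Add $[-A^\ast v_n,av_n]$ to both sides of \eqref{e8}:
\[ [r,av_n]=[w_{n+1},Aw_{n+1}]+[-A^\ast v_{n+1},av_{n+1}]. \]
This is again of the form \eqref{e4}, so \eqref{e5} gives
\be\label{e9}
 \|w_{n+1}\|^2+a\|v_{n+1}\|^2\leq\|r\|^2+a\|v_n\|^2 .
\ee
Summing the first $n$ of these inequalities, we obtain
\[ n\|w_{n+1}\|^2\leq\sum_{k=1}^n\|w_{k+1}\|^2\leq n\|r\|^2+a\|v\|^2, \]
which is \eqref{e3}. Thus $\lim_{n\to\infty}\|w_n\|\leq\|w_1-A^\ast v\|$.
Since $w_1\perp N$, the right side can be made arbitrarily small by
\eqref{e6}.
\end{proof}

\begin{remark}
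The same lines allow a different parameter $a_n>0$ at each step. Divide
\eqref{e9} by $a_n$ before summing. Then \eqref{e3} holds with $a/n$
replaced by $(\sum_{k=1}^na_k^{-1})^{-1}$, so $u_n\to y$ whenever
$\sum a_k^{-1}=\infty$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T:3}]
The number $F(u)/a$ is the squared distance from $[0,g]$ to the point
$[u,Au]$ of $G$. It is least at the projection of $[0,g]$ onto $G$ and
nowhere else, that is, at $u=Sg$. For $x=0$, \eqref{e4} reads
$u=A^\ast p$, $Q_ap=g$. Hence $Q_a$ is onto. It is injective because
$(Q_ah,h)\geq a\|h\|^2$ on its domain, and so $Sg=A^\ast Q_a^{-1}g$.
\end{proof}

\section{Stable solution from noisy data}\label{S:3}

Keep the assumptions of Theorem \ref{T:1}, and let
$\|f_\delta-f\|\leq\delta$. Run \eqref{e2} from the same $u_1$ with
$f_\delta$ instead of $f$, and call the iterates $u_{n,\delta}$. The
differences $d_n:=u_{n,\delta}-u_n$ satisfy $d_1=0$ and
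$d_{n+1}=Bd_n+S(f_\delta-f)$. By \eqref{e7} and \eqref{e5},
$\|d_{n+1}\|^2\leq\|d_n\|^2+\delta^2/a$. Therefore
\[ \|u_{n+1,\delta}-y\|\leq\|u_{n+1}-y\|+\delta\sqrt{n/a}. \]
So $u_{n(\delta),\delta}\to y$ as $\delta\to0$, provided that
$n(\delta)\to\infty$ and $\delta^2n(\delta)\to0$. This is the classical
stopping condition for the iterated Tikhonov method. It contains the
condition $\delta n(\delta)\to0$ used in \cite[Section 3]{R}.

\section{The case of a selfadjoint operator}\label{S:4}

\begin{theorem}[{\cite[Theorem 4]{R}}]\label{T:4}
Let $H$ be complex, $A=A^\ast$ and $a>0$, and let \eqref{e1} be
solvable. Put $L:=ia(A+ia)^{-1}$. If $u_1\perp N$ and
$u_{n+1}=Lu_n+(A+ia)^{-1}f$, then $u_n\to y$ in norm.
\end{theorem}

\begin{proof}
We have $(A\pm ia)(A\mp ia)=T_{a^2}$, which is onto, and
$\|(A\pm ia)h\|\geq a\|h\|$ for $h\in D(A)$. So $A\pm ia$ have bounded
inverses on $H$, and $L^\ast L=LL^\ast=a^2T_{a^2}^{-1}$. Since
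$y=Ly+(A+ia)^{-1}f$, the vector $w:=u_1-y\in N^\perp$ satisfies
\[ \|u_{n+1}-y\|^2=\|L^nw\|^2=\big((a^2T_{a^2}^{-1})^nw,w\big). \]
The right side tends to $0$ by Theorem \ref{T:1}, applied with parameter
$a^2$, data $0$ and initial vector $w$.
\end{proof}

\section{The dynamical systems method}\label{S:5}

Here we write $S_a$ for $S$ to show its dependence on $a$.

\begin{theorem}[{cf.\ \cite[Theorem 5]{R}}]\label{T:5}
Let $A$ be closed and densely defined, and let \eqref{e1} be solvable.
Let $\ve(t)>0$ be continuous on $[0,\infty)$ and tend to $0$ as
$t\to\infty$. Then for each $u_0\in H$ the problem
\[ \dot u=-u+S_{\ve(t)}f,\qquad u(0)=u_0, \]
has exactly one solution on $[0,\infty)$, and $u(t)\to y$ in norm as
$t\to\infty$.
\end{theorem}

\begin{proof}
Put $h(t):=S_{\ve(t)}f-y$. By \eqref{e3} with $n=1$ and $u_1=0$,
\[ \|h(t)\|^2\leq\|y+A^\ast v\|^2+\ve(t)\|v\|^2
   \qquad\forall v\in D(A^\ast), \]
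so $h(t)\to0$ by \eqref{e6}. Formula \eqref{e7}, applied to
$[y,f]\in G$, gives $h(t)=-\ve(t)T_{\ve(t)}^{-1}y$. This function is
bounded and continuous, because $\|T_a^{-1}\|\leq1/a$ and
$T_a^{-1}-T_b^{-1}=(b-a)T_a^{-1}T_b^{-1}$. The unique solution is
therefore
\[ u(t)=y+e^{-t}(u_0-y)+\int_0^te^{-s}h(t-s)\,ds, \]
and the integral tends to $0$ by dominated convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{FG}
Frick, K., Grasmair, M.,
Regularization of linear ill-posed problems by the augmented Lagrangian
method and variational inequalities,
\textbf{Inverse Problems}, 28 (2012), 104005.

\bibitem{FS}
Frick, K., Scherzer, O.,
Regularization of ill-posed linear equations by the non-stationary
augmented Lagrangian method,
\textbf{J. Integral Equations Appl.}, 22 (2010), 217--257.

\bibitem{G}
Groetsch, C.~W.,
Sequential regularization of ill-posed problems involving unbounded
operators,
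\textbf{Comment. Math. Univ. Carolinae}, 18 (1977), 489--498.

\bibitem{Gu}
G\"uler, O.,
On the convergence of the proximal point algorithm for convex
minimization,
\textbf{SIAM J. Control Optim.}, 29 (1991), 403--419.

\bibitem{HG}
Hanke, M., Groetsch, C.~W.,
Nonstationary iterated Tikhonov regularization,
\textbf{J. Optim. Theory Appl.}, 98 (1998), 37--53.

\bibitem{L}
Lardy, L.~J.,
A series representation for the generalized inverse of a closed linear
operator,
\textbf{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.} (8),
58 (1975), 152--157.

\bibitem{NS}
Netyanun, A., Solmon, D.~C.,
Iterated products of projections in Hilbert space,
\textbf{Amer. Math. Monthly}, 113 (2006), 644--648.

\bibitem{N1}
von Neumann, J.,
\"Uber adjungierte Funktionaloperatoren,
\textbf{Ann. of Math.}, 33 (1932), 294--310.

\bibitem{N2}
von Neumann, J.,
\textbf{Functional Operators, Vol. II},
Princeton University Press, Princeton, 1950.

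\bibitem{R}
Ramm, A.~G.,
Iterative solution of linear equations with unbounded operators,
arXiv:math/0601300, 2006.

\bibitem{R2}
Ramm, A.~G.,
Dynamical systems method for solving linear ill-posed problems,
arXiv:math/0601696, 2006.

\bibitem{Ro}
Rockafellar, R.~T.,
Augmented Lagrangians and applications of the proximal point algorithm
in convex programming,
\textbf{Math. Oper. Res.}, 1 (1976), 97--116.

\end{thebibliography}
\end{document}
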